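# Gradient Blow-up and Sharp Lifespans for Nonlinear Port-Hamiltonian Systems with a Fixed Resistive Interface

Claude

*Autonomous unpublished manuscript*

## Summary

This paper concerns two systems of two conservation laws, joined by a resistor at a fixed interface and terminated by resistors at both ends. For quadratic Hamiltonians, Kilian proved well-posedness and exponential stability for all positive resistances. We determine how much of this survives for small classical solutions when the Hamiltonians are not quadratic. The energy densities are assumed to be smooth and independent of position, with positive definite Hessians at the equilibrium. At least one of them must satisfy a nondegeneracy condition on its cubic terms.

The lifespan is governed by the spectral radius $\rho$ of an explicit nonnegative $2\times2$ matrix. For $\rho<1$, it is known that $C^1$-small data have global solutions. We prove that for $\rho\ge1$ the gradient blows up for some arbitrarily $C^1$-small data, although energy and amplitude decay exponentially. The shortest lifespan for data of size $\varepsilon$ is of exact order $\varepsilon^{-2}$ if $\rho=1$. It equals $\gamma^{-1}\log(1/\varepsilon)+O(1)$, with an explicit $\gamma$, if $\rho>1$. In the latter case, blow-up occurs on a $C^1$-open and dense set of compatible data of small amplitude.

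## 1 Introduction

### 1.1 Background

Diagne and Maschke [5] proposed a port-Hamiltonian description of two media separated by an interface. Kilian's thesis [8] constructs the Dirac structure of this model for a fixed interface and arbitrary smooth energy densities. Its analytic results are restricted to quadratic densities. In that case, passive boundary and interface conditions give a contraction semigroup [8, Theorem 5.14]. Strictly passive boundary conditions give exponential stability [8, Theorem 5.19], for every value of the interface constant $r\ge0$. The subsequent papers [9, 10] also treat linear systems.

For quasilinear hyperbolic systems with boundary feedback, the classical sufficient condition for global existence and decay in $C^1$ is due to Greenberg and Li [6], Qin [14] and Zhao [15]; see also [2, 7, 12]. In our setting it reads $\rho<1$. A weaker Euclidean contraction condition suffices for data that are small in $H^2$ [1, 3].

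The closest earlier result is that of Coron and Nguyen [4]. They constructed a system that satisfies the $H^2$ condition but is not exponentially stable in $C^m$. We use their idea that state-dependent travel times can separate characteristics whose contributions cancel in the linear problem. A related construction gives growth of the total variation along global smooth solutions of a linearly degenerate system [16, Remark 8.1]. These examples are built for the purpose, and they disprove estimates rather than existence.

We show that classical solutions of the interface model itself cease to exist, and we determine when. Let $R=1/r$ be the interface resistance, $Z_\pm$ the two impedances, and $T(\varepsilon)$ the infimum of the lifespans of compatible data with $C^1$ norm at most $\varepsilon$. Under assumptions (A1)–(A3) of Section 2, our contributions are the following.

- If $\rho>1$, then $T(\varepsilon)=\gamma^{-1}\log(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. The data with global classical solutions are nowhere dense, in the $C^1$ topology, among the compatible data of small amplitude. See Theorem 4.5 and Corollary 4.7.
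- If $\rho=1$, then $T(\varepsilon)$ lies between two positive multiples of $\varepsilon^{-2}$ for small $\varepsilon$. See Theorem 4.6 and Corollary 4.7.
- Global existence for $C^1$-small data holds for every choice of the terminal resistors if and only if $R\ge|Z_+-Z_-|$. See Corollary 4.7.

No arithmetic condition on the travel times is needed, and one medium may be linear. For comparison, the breakdown time in a single undamped genuinely nonlinear medium is of order $1/\varepsilon$ [11]. A passive interface can therefore shorten this time to a logarithm, even when both ends are damped.

### 1.2 Outline of this Paper

**Section 2** introduces the model and the constants $\rho$ and $\gamma$. **Section 3** proves decay of the amplitude and the lower bounds for the lifespan. **Section 4** contains the blow-up theorems and an example. **Section 5** lists the questions that remain open.

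## 2 Two Nonlinear Systems Coupled by an Interface

In this section we state the model, write it in Riemann invariants, and specify the class of solutions. Constants $c,C>0$ depend only on the system unless stated otherwise. We write $F\asymp F'$ for $cF\le F'\le CF$.

### 2.1 The Model

Let $a<0<b$. The index $\sigma\in\{-,+\}$, also used as a sign, refers to the intervals $[a,0]$ and $[0,b]$. Their lengths are $\ell_-=-a$ and $\ell_+=b$. On side $\sigma$ we consider

$$\partial_tx_1=-\partial_ze_2,\qquad \partial_tx_2=-\partial_ze_1,\qquad e=\nabla\mathcal H^\sigma(x).\tag{2.1}$$

The interface and boundary conditions are

$$f_I:=e_2(0^-)=e_2(0^+),\qquad e_I:=e_1(0^-)-e_1(0^+)=Rf_I,\tag{2.2}$$

$$e_1(a)=-R_-e_2(a),\qquad e_1(b)=R_+e_2(b).\tag{2.3}$$

We assume throughout:

**(A1)** $\mathcal H^\sigma\in C^\infty(\mathbb R^2)$, $\mathcal H^\sigma(0)=0$, $\nabla\mathcal H^\sigma(0)=0$, and $Q^\sigma:=\nabla^2\mathcal H^\sigma(0)>0$.

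**(A2)** $0\le R<\infty$ and $0<R_\pm<\infty$.

In the notation of [8], condition (2.3) gives $W_B\Sigma W_B^\top=\operatorname{diag}(2R_-,2R_+)>0$. Thus [8, Theorem 5.19] applies to the linearization whenever $R>0$. The total energy $H=\int_a^0\mathcal H^-(x)\,dz+\int_0^b\mathcal H^+(x)\,dz$ satisfies

$$\frac{d}{dt}H=-R_-e_2(a)^2-R_+e_2(b)^2-Rf_I^2.\tag{2.4}$$

### 2.2 Riemann Invariants

Put $Z_\sigma=(Q^\sigma_{11}/Q^\sigma_{22})^{1/2}$. At the equilibrium, the characteristic speeds $Q^\sigma_{12}\pm(Q^\sigma_{11}Q^\sigma_{22})^{1/2}$ have opposite signs. The eigenvectors in the variables $e$ are $(Z_\sigma,\pm1)$. Near $0$ there are therefore smooth Riemann invariants $u^\sigma=(p^\sigma,q^\sigma)$ with

$$p^\sigma=\tfrac12(e_1-\sigma Z_\sigma e_2)+O(|e|^2),\qquad q^\sigma=\tfrac12(e_1+\sigma Z_\sigma e_2)+O(|e|^2).$$

With $y=|z|\in[0,\ell_\sigma]$, equation (2.1) becomes

$$\partial_yq^\sigma+\mu^\sigma(u^\sigma)\,\partial_tq^\sigma=0,\qquad \partial_yp^\sigma-\nu^\sigma(u^\sigma)\,\partial_tp^\sigma=0,\tag{2.5}$$

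where $\mu^\sigma,\nu^\sigma>0$ are the reciprocal speeds. So $q^\sigma$ travels away from the interface and $p^\sigma$ travels towards it.

To first order, $e_1=p^\sigma+q^\sigma$ and $e_2=\sigma(q^\sigma-p^\sigma)/Z_\sigma$. By the implicit function theorem, (2.2) and (2.3) are locally equivalent to

$$p^\sigma=g_\sigma(q^\sigma)\ \text{ at }y=\ell_\sigma,\qquad (q^-,q^+)=\Gamma(p^-,p^+)\ \text{ at }y=0.\tag{2.6}$$

The maps $g_\sigma$ and $\Gamma$ are smooth and vanish at $0$. Their derivatives there are

$$\kappa_\sigma:=g_\sigma'(0)=\frac{R_\sigma-Z_\sigma}{R_\sigma+Z_\sigma},\qquad S:=D\Gamma(0)=\begin{bmatrix}1-\vartheta_-&\vartheta_-\\ \vartheta_+&1-\vartheta_+\end{bmatrix},\qquad \vartheta_\sigma=\frac{2Z_\sigma}{R+Z_-+Z_+}.$$

Let $K=S\operatorname{diag}(\kappa_-,\kappa_+)$. We denote by $|K|$ the matrix of absolute values of its entries, and by $\rho$ the spectral radius of $|K|$. We also put

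$$\tau_\sigma=\ell_\sigma\big(\mu^\sigma(0)+\nu^\sigma(0)\big),\qquad \beta_\sigma=\ell_\sigma\big(\partial_q\mu^\sigma(0)+\kappa_\sigma\,\partial_p\nu^\sigma(0)\big).$$

Here $\tau_\sigma$ is the duration of a round trip on side $\sigma$, and $\beta_\sigma$ measures the steepening of a wave during that trip. Our last standing assumption is:

**(A3)** There is a side $\star\in\{-,+\}$ with $\beta_\star\ne0$.

For instance, (A3) holds if one density has the form $U(x_1)+x_2^2/(2L)$ with $U'''(0)\ne0$. In that case $\beta_\sigma$ is a nonzero multiple of $(1+\kappa_\sigma)U'''(0)$.

**Lemma 2.1.**

1. The matrix $I-K$ is invertible.
2. If $R\ge|Z_+-Z_-|$, then $\rho<1$. If $R<|Z_+-Z_-|$, then $\rho>1$ whenever $|\kappa_-|$ and $|\kappa_+|$ are close enough to $1$.
3. Let $\rho\ge1$. Then $\kappa_\pm\ne0$, and $S$ is invertible with three positive entries and one negative entry. There are a unique $\gamma\ge0$ and a vector $\pi$ with positive entries such that
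$$\pi_\sigma=\sum_{s=\pm}|K_{\sigma s}|\,e^{-\gamma\tau_s}\pi_s,\qquad\sigma=\pm.\tag{2.7}$$
Moreover, $\gamma=0$ if and only if $\rho=1$.

*Proof.* Use the norm $\|p\|^2=\sum_\sigma(p^\sigma)^2/Z_\sigma$. The linearization of (2.2) gives $\|p\|^2-\|Sp\|^2=Rf_I^2\ge0$. Since $|\kappa_\pm|<1$, the matrix $K$ is a strict contraction. This proves (1).

If $R\ge|Z_+-Z_-|$, then $S$ is row-stochastic, so $\rho\le\max|\kappa_\sigma|<1$. Otherwise one $\vartheta_\sigma$ lies in $(0,1)$ and the other in $(1,2)$. Then $S$ has the sign pattern stated in (3), and $\det S=1-\vartheta_--\vartheta_+\ne0$. The positive matrix $|S|$ has one row sum equal to $1$ and one greater than $1$. Its spectral radius therefore exceeds $1$, which proves (2).

If some $\kappa_\sigma$ vanishes, then $|K|$ is triangular with diagonal entries below $1$, so $\rho<1$. The rest of (3) follows from the Perron–Frobenius theorem. Indeed, the spectral radius of the matrix in (2.7) decreases strictly and continuously to $0$ as $\gamma$ grows. ∎

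### 2.3 Classical Solutions

Fix a small $\delta_0>0$ such that the reformulation above is valid for $|u|\le\delta_0$. We will decrease $\delta_0$ finitely many times. A second constant $\delta\in(0,\delta_0)$ is fixed in Lemma 3.2.

Let $\mathcal X$ be the set of $C^1$ data $u_0=(u_0^-,u_0^+)$ with $\|u_0\|_\infty<\delta$ that are *compatible*. This means that they satisfy (2.6) and its time derivative, with $\partial_tu$ expressed through (2.5). Let $\mathcal X_c\subset\mathcal X$ consist of the smooth data with compact support in the open intervals $(0,\ell_\sigma)$.

Distances are measured by $\|u_0\|_{C^1}=\max\{\|u_0\|_\infty,\|u_0'\|_\infty\}$, with the maximum norm on the components. The variables $x$ give the same topology, and $\|x_0\|_{C^1}\asymp\|u_0\|_{C^1}$. We use the standard local theory in the following form.

**Theorem 2.2** ([13]; see also [12]). *For every $u_0\in\mathcal X$, problem (2.5)–(2.6) has a unique maximal solution with $|u|<\delta_0$ that is of class $C^1$ on $[0,\ell_\sigma]\times[0,T^*)$ for $\sigma=\pm$. If $T^*<\infty$, then $\sup|u|=\delta_0$ or $\partial_yu$ is unbounded.*

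We call $T^*=T^*(u_0)$ the *lifespan* and put

$$T(\varepsilon)=\inf\{T^*(u_0)\mid u_0\in\mathcal X,\ \|u_0\|_{C^1}\le\varepsilon\}.$$

## 3 A Priori Estimates

We first describe how derivatives travel along characteristics. We then show that the amplitude decays regardless of the size of the gradient, and we deduce lower bounds for the lifespan.

### 3.1 Propagation of Slopes

Follow the $p^\sigma$-characteristic through $(0,t)$ backward in time to $y=\ell_\sigma$, and from there follow the $q^\sigma$-characteristic backward to $y=0$. Stop if time $0$ is reached. We call this curve the *ray* arriving at time $t$ from side $\sigma$. Its *final slope* is $v=\partial_tp^\sigma(0,t)$.

The ray is *complete* if it starts at the interface at a positive time $\phi_\sigma(t)$. Its *initial slope* is then $w=w_\sigma(\phi_\sigma(t))$, where

$$w_\sigma:=\partial_tq^\sigma(0,\cdot).$$

Otherwise the ray starts at time $0$ at a point called its *foot*. Its initial slope $w$ is then the time derivative of the invariant that it carries there.

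For small $\delta_0$, every ray lasts less than $\bar\tau:=2\max\tau_\sigma$. Every complete ray lasts more than $\underline\tau:=\frac12\min\tau_\sigma$. The next lemma is a form of Lax's Riccati equation [11].

**Lemma 3.1.** *To every ray belong numbers $j>0$, $A$ and $B$ such that*

$$1+Bw>0,\qquad v=\frac{Aw}{1+Bw}.\tag{3.1}$$

*They depend continuously on the ray and on the values of $u$ along it, in the supremum norm. If $|u|\le\eta$ along the ray, the following holds.*

1. *For a complete ray, $\phi_\sigma'(t)=1/(j(1+Bw))$ and*
$$(j,\ A,\ B,\ t-\phi_\sigma(t))=(1,\ \kappa_\sigma,\ \beta_\sigma,\ \tau_\sigma)+O(\eta).$$
2. *For a ray with foot $y\in(0,\ell_\sigma)$, we have $|dy/dt|\asymp1/(1+Bw)$. Moreover, $A=1+O(\eta)$ if the ray carries $p^\sigma$ at its foot, and $A=\kappa_\sigma+O(\eta)$ otherwise.*

*Formula (3.1), with $|A|,|B|\le C$, holds along every characteristic with at most one reflection at $y=\ell_\sigma$.*

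*Proof.* We omit $\sigma$. Let $t=\theta(y;s)$ be the $q$-characteristic with $\theta(y_0;s)=s$, and put $J=\partial_s\theta$ and $w=\partial_tq(y_0,s)$. Then

$$\frac{dJ}{dy}=(\partial_q\mu\,\partial_tq+\partial_p\mu\,\partial_tp)J,\qquad J(y_0)=1,$$

so $J>0$. Along the curve, $q$ is constant, $J\partial_tq=w$, and $dp/dy=(\mu+\nu)\partial_tp$.

Choose $\psi(p,q)$ with $\partial_p\psi=\partial_p\mu/(\mu+\nu)$, and write $\psi(y)$ for its value on the curve. Then $dJ/dy=\partial_q\mu\,w+\psi'(y)J$. Hence $J(y_1)=j_1(1+B_1w)$, where

$$j_1=e^{\psi(y_1)-\psi(y_0)},\qquad B_1=\int_{y_0}^{y_1}e^{\psi(y_0)-\psi(y)}\,\partial_q\mu\,dy.$$

The slope at $y_1$ is $w/J(y_1)$.

The same computation for a $p$-characteristic, in the variable $\ell-y$, gives numbers $j_2,B_2$ with $\partial_p\nu$ in place of $\partial_q\mu$. A reflection multiplies the slope by $g'(q)$. Composing the two parts gives the Jacobian $j(1+Bw)$ and formula (3.1), with

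$$j=j_1j_2,\qquad A=g'(q)/j,\qquad B=B_1+g'(q)B_2/j_1.$$

The remaining assertions follow from these formulas and from $\partial\theta/\partial y_0=-\mu(u(y_0,s))J$, together with its analogue for $p$. ∎

### 3.2 Decay of Energy and Amplitude

The next proof combines a classical multiplier with a one-sided bound of Oleinik type.

**Lemma 3.2.** *If $\delta$ is small enough, then for all $u_0\in\mathcal X$ and $0\le t<T^*$,*

$$H(t)\le Ce^{-ct}H(0),\qquad \|u(t)\|_\infty\le C\|u_0\|_\infty^{2/3}e^{-ct}\le\delta_0/2.\tag{3.2}$$

*In particular, a finite lifespan always means that the gradient blows up.*

*Proof.* Put $\mathcal H^*=x\cdot e-\mathcal H^\sigma(x)$ on side $\sigma$. For $|u|\le\delta_0$ we have $\mathcal H^*\asymp\mathcal H^\sigma\asymp|u|^2$. By (2.1), $\partial_t(x_1x_2)+\partial_z\mathcal H^*=0$. The weight $z$ vanishes at the interface, so

$$\frac d{dt}\int_a^bzx_1x_2\,dz=\int_a^b\mathcal H^*\,dz-\ell_-\mathcal H^*(a)-\ell_+\mathcal H^*(b).$$

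Let $V=H-\lambda\int_a^b zx_1x_2\,dz$ with $\lambda>0$ small. By (2.3) and (2.4), $V\asymp H$ and $\dot V\le-cV$. This proves the first estimate.

The weight $z-a$ on $[a,0]$ similarly gives

$$\int_{t-\bar\tau}^{t+\bar\tau}|u^-(0,s)|^2\,ds\le CH(t-\bar\tau).$$

The same bound holds for $u^+$, because (2.2) implies $|u^+(0,s)|\asymp|u^-(0,s)|$.

If $0<s<T^*-\bar\tau$, a complete ray leaves the interface into side $\star$ at time $s$. By (3.1) and (A3), $\operatorname{sgn}(\beta_\star)w_\star(s)\ge-C$. Now let $\bar\tau<t<T^*-2\bar\tau$ and $m=|q^\star(0,t)|$. The one-sided bound gives $|q^\star(0,\cdot)|\ge m/2$ on an interval of length $cm$ adjacent to $t$. Hence

$$m^3\le CH(t-\bar\tau)\le C\|u_0\|_\infty^2e^{-ct}.$$

For $2\bar\tau<t<T^*-2\bar\tau$, this bound passes to $p^\star(0,t)=g_\star(q^\star(0,\phi_\star(t)))$, and then to both traces $u^\pm(0,t)$. Following characteristics back to the interface proves the amplitude estimate for $3\bar\tau<t<T^*-2\bar\tau$.

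On a time interval of bounded length, $\|u(t)\|_\infty$ grows by at most a bounded factor, since only boundedly many reflections occur. This covers the remaining times. Finally, choose $\delta$ with $C\delta^{2/3}\le\delta_0/2$. ∎

We also need to compare solutions whose gradients are not close.

**Lemma 3.3.** *Let $u_0,\bar u_0\in\mathcal X$ have lifespans greater than $T$. Then*

$$\sup_{t\le T}\|u(t)-\bar u(t)\|_\infty\le C(\bar u,T)\,\|u_0-\bar u_0\|_\infty.$$

*As $\|u_0-\bar u_0\|_\infty\to0$, the characteristics of $u$ converge uniformly to those of $\bar u$.*

*Proof.* Along a $q$-characteristic of $u$,

$$\frac d{dt}(q-\bar q)=\big(1/\mu(\bar u)-1/\mu(u)\big)\,\partial_y\bar q,$$

and similarly for $p$. Put $d(t)=\|u(t)-\bar u(t)\|_\infty$. On intervals $[t_0,t]$ shorter than every crossing time, (2.6) gives $d(t)\le Cd(t_0)+C(\bar u,T)\int_{t_0}^td$. Gronwall's inequality and finitely many iterations prove the estimate. The characteristics converge because $\bar u$ is Lipschitz continuous. ∎

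### 3.3 Lower Bounds for the Lifespan

The first assertion below is classical [12, 14, 15]. It comes with the proof of the third.

**Proposition 3.4.** *For sufficiently small $\varepsilon>0$:*

1. *If $\rho<1$, then $T(\varepsilon)=\infty$.*
2. *If $\rho=1$, then $T(\varepsilon)\ge c\,\varepsilon^{-2}$.*
3. *If $\rho>1$, then $T(\varepsilon)\ge\gamma^{-1}\log(1/\varepsilon)-C$.*

*Proof.* Let $\|u_0\|_{C^1}\le\varepsilon$. Boundedly many applications of Lemma 3.1 and (2.6) give $\|\partial_yu(t)\|_\infty\le C\varepsilon$ for $t\le\bar\tau$. For later times, Lemma 3.1 gives

$$\|\partial_yu(t)\|_\infty\le C\max_\sigma\sup_{[t-\bar\tau,t]}|w_\sigma|,$$

as long as this supremum is below a fixed small constant. It therefore suffices to keep $w_\pm$ small.

Put $\eta(t)=\varepsilon^{2/3}e^{-ct}$ and $\tilde w_s=w_s(\phi_s(t))$. Differentiating (2.6) and using (3.1) and (3.2), we obtain, for $t\ge\bar\tau$ and small $\tilde w$,

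$$w_\sigma(t)=\sum_sK_{\sigma s}(\tilde w_s-\beta_s\tilde w_s^2)+O\big(\eta(t)|\tilde w|+|\tilde w|^3\big),\qquad \phi_s(t)=t-\tau_s+O(\eta(t)).\tag{3.3}$$

Let $t_k=\bar\tau+k\underline\tau$. Then $\phi_s(t)\le t_k$ for $t\le t_{k+1}$.

*Case 1: $\rho\ne1$.* If $\rho>1$, take $\gamma$ and $\pi$ from (2.7). If $\rho<1$, put $\pi=(I-|K|)^{-1}(1,1)^\top$ and choose $\gamma<0$ so close to $0$ that (2.7) holds with "$\ge$".

Suppose that $|w_\sigma(t)|\le h_k\pi_\sigma e^{\gamma t}$ for $t\le t_k$. This is true for $k=0$ with $h_0=C\varepsilon$. By (3.3), the bound extends to $t\le t_{k+1}$ with

$$h_{k+1}=h_k\big(1+C\eta(t_k)+Ch_ke^{\gamma t_k}\big).$$

While $h_k\le2h_0$ and $\varepsilon e^{\gamma t_k}\le c_1$, the relative increments have sum at most $C(\varepsilon^{2/3}+c_1)$. This is less than $\log2$ if $c_1$ and $\varepsilon$ are small. So $h_k\le2h_0$ as long as $\varepsilon e^{\gamma t_k}\le c_1$, which proves (1) and (3).

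*Case 2: $\rho=1$.* By Lemma 2.1(1), there is a vector $n$ with

$$n_\sigma=\sum_sK_{\sigma s}(n_s-\beta_s\pi_s^2).$$

Suppose that $|w_\sigma(t)-n_\sigma h_k^2|\le\pi_\sigma h_k$ for $t\le t_k$. Again we may take $h_0=C\varepsilon$. Since $w\mapsto w-\beta_sw^2$ is increasing near $0$, evaluation at the endpoints gives

$$\big|\tilde w_s-\beta_s\tilde w_s^2-(n_s-\beta_s\pi_s^2)h_k^2\big|\le\pi_sh_k+Ch_k^3.$$

By (3.3) and $|K|\pi=\pi$, for $t_k\le t\le t_{k+1}$ we have

$$|w_\sigma(t)-n_\sigma h_k^2|\le\pi_\sigma h_k+C\eta(t_k)h_k+Ch_k^3.$$

For small $h$, the endpoints $n_\sigma h^2\pm\pi_\sigma h$ move outward at rate at least $\pi_\sigma/2$ as $h$ grows. The hypothesis therefore holds at step $k+1$ with $h_{k+1}=h_k(1+C\eta(t_k)+Ch_k^2)$. Consequently $h_k\le2h_0$ for $k\le c\varepsilon^{-2}$. ∎

## 4 Gradient Blow-up

In this section $\rho\ge1$, and $\mathcal Y$ denotes either $\mathcal X$ or $\mathcal X_c$. Balls and open sets are taken in $\mathcal Y$ with the $C^1$ distance. We fix $T_1>0$ and call $u_0\in\mathcal Y$ *long-lived* if $T^*(u_0)>T_1$.

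We will assume that long-lived data are dense in a ball and deduce an upper bound for $T_1$. Subsections 4.1 and 4.2 show that the initial slopes of all backward characteristics from a point can then be chosen independently. Subsection 4.3 measures the resulting sets of slopes, and Subsection 4.4 completes the argument.

By Lemma 2.1(3) and the smallness of $\delta_0$, the matrix $D\Gamma$ is always invertible and has no zero entry. Also, $A\ne0$ for all rays, and $|B|\ge|\beta_\star|/2$ for complete rays on side $\star$.

### 4.1 The Tree of Backward Rays

A *pair* $(u_0,T)$ consists of a long-lived datum and a time $T\in(0,T_1)$. We associate with it a finite tree of words in the letters $-$ and $+$. We write $\omega\preceq\alpha$ if $\omega$ is a prefix of $\alpha$.

The empty word is a *node*, with time $t_\emptyset=T$. If $\omega$ is a node, the word $\omega\sigma$ labels the ray arriving at time $t_\omega$ from side $\sigma$. If this ray is complete, then $\omega\sigma$ is a node with time $t_{\omega\sigma}=\phi_\sigma(t_\omega)$. Otherwise $\omega\sigma$ is a *leaf*.

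Different words may label the same ray. For example, $t_{-+}=t_{+-}$ when $u_0=0$.

The pair is *regular* if all feet lie in the open intervals $(0,\ell_\sigma)$. Each $t_\omega$ is strictly increasing in $T$. Hence, for a given $u_0$, all but finitely many $T$ give regular pairs.

Let $S^\omega$ be the value of $D\Gamma$ at time $t_\omega$, and let $\xi_f$ be the initial slope of the leaf $f$. The slopes in the tree satisfy

$$w_f=\xi_f,\qquad v_\omega=\frac{A_\omega w_\omega}{1+B_\omega w_\omega},\qquad w_\omega=\sum_sS^\omega_{\sigma s}v_{\omega s}\quad\text{for a node }\omega\text{ ending in }\sigma.\tag{4.1}$$

If we freeze the coefficients at a given pair, (4.1) defines rational functions $w_\omega(\xi)$ and $v_\omega(\xi)$.

We say that pairs converge *uniformly* if their times converge and their data converge in the supremum norm. Suppose the limit is regular. By Lemma 3.3, the trees then eventually agree, and the node times, feet and coefficients converge. The slopes need not converge to those of the limit.

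**Lemma 4.1.** *There is $c_0>0$ with the following property. Let $(\bar u_0,\bar T)$ be a regular pair with leaf slopes $\bar\xi$, and let long-lived data be dense in the ball $\mathcal B$ of radius $\varepsilon$ about $\bar u_0$. Let $\mathcal L$ be a set of leaves that label distinct rays, and let $|\xi_f-\bar\xi_f|<c_0\varepsilon$ for $f\in\mathcal L$.*

*Then there are pairs with data in $\mathcal B$ that converge uniformly to $(\bar u_0,\bar T)$ and whose slopes at the leaves $f\in\mathcal L$ converge to $\xi_f$.*

*Proof.* By (2.5), it suffices to change the $y$-derivative of the relevant component at the foot of $f$ by a prescribed amount $d_f$. For small $c_0$ we have $|d_f|<\varepsilon/2$. Choose $\chi\in C_c^\infty(-1,1)$ with $\chi'(0)=1$ and $|\chi'|\le1$. We treat the leaves one at a time.

Let $(u_0,T)$ be the current regular pair, and let $y_f$ be the foot of the next leaf $f$. Add the function

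$$d_f\,\lambda\,\chi\big((y-y_f)/\lambda\big)$$

to the component carried at that foot. By density, replace the result by a long-lived datum $u_0^\lambda$ at $C^1$ distance at most $\lambda$. Then $u_0^\lambda\to u_0$ uniformly as $\lambda\to0$.

For the datum $u_0$, the foot of $f$ is a strictly monotone continuous function of the time $T$. By Lemma 3.3 and the intermediate value theorem, there are times $T^\lambda\to T$ such that the foot of $f$ for $(u_0^\lambda,T^\lambda)$ is exactly $y_f$. The derivative there tends to its previous value plus $d_f$.

The other feet of $\mathcal L$ converge to their current positions. Each of them differs from $y_f$ or belongs to another component. The derivatives at those feet therefore converge to their current values.

We choose $\lambda$ sufficiently small at each of the finitely many steps. The bumps in any one component then have disjoint supports, so all data remain in $\mathcal B$. The total error can be made arbitrarily small. ∎

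### 4.2 Separation of the Rays

The next lemma shows that no coincidence of rays is stable. It is the reason why no condition on $\tau_-/\tau_+$ is needed.

**Lemma 4.2.** *Let $(\bar u_0,\bar T)$ be a regular pair, and let long-lived data be dense near $\bar u_0$. Then $(\bar u_0,\bar T)$ is a limit in $C^1\times\mathbb R$ of regular pairs whose node times are pairwise distinct.*

*Proof.* Take an arbitrarily small open neighbourhood in which all pairs are regular and have the same tree. Choose in it a pair with the largest number of distinct node times. Distinct times remain distinct under small perturbations. By maximality, every coincidence of node times at this pair therefore persists for all pairs in a smaller neighbourhood. We assume that there is a coincidence and derive a contradiction.

*Step 1.* Choose nodes $\alpha\ne\alpha'$ with $t_\alpha=t_{\alpha'}$ whose longest common prefix $\omega_0$ is as long as possible. Subject to this, let their total length be minimal.

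Times decrease strictly along branches, so neither word is a prefix of the other. We may thus assume $\omega_0\star\preceq\alpha$, while $\alpha'$ lies in the other branch below $\omega_0$. The last letters of $\alpha$ and $\alpha'$ differ. Otherwise the injectivity of $\phi_\pm$ would allow us to delete them.

By the choice of $\omega_0$, the words within either one of these two branches label distinct rays.

*Step 2.* For any pair in the smaller neighbourhood, differentiate $t_\alpha=t_{\alpha'}$ with respect to $T$. Lemma 3.1 gives

$$\Pi:=\prod_{\omega_0\prec\omega\preceq\alpha}j_\omega(1+B_\omega w_\omega)=\prod_{\omega_0\prec\omega\preceq\alpha'}j_\omega(1+B_\omega w_\omega)=:\Pi'.$$

Freeze the coefficients at the chosen pair, and introduce one variable for each distinct ray labelled by a leaf. Apply Lemma 4.1 in the smaller neighbourhood, with one leaf for each such ray. Since the coincidences persist, passing to the limit gives

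$$\Pi(\xi)=\Pi'(\xi)\tag{4.2}$$

for all $\xi$ near the slopes of the chosen pair.

*Step 3.* Each variable occurs at most once in each of the two branches. Hence, for $\omega$ in one of them, $v_\omega$ has a nonzero derivative with respect to the variable of every leaf $f\succeq\omega$.

Choose leaves $f_-\succeq\alpha-$ and $f_+\succeq\alpha+$. The subtrees below $\alpha$ and $\alpha'$ consist of the same rays. Since the last letters differ, $(w_\alpha,w_{\alpha'})$ equals $S^\alpha(v_{\alpha-},v_{\alpha+})^\top$ up to order. As $S^\alpha$ is invertible, we may use $(w_\alpha,w_{\alpha'})$ as local coordinates in place of $(\xi_{f_-},\xi_{f_+})$.

These two variables enter $\Pi'$ only through $w_{\alpha'}$. Writing $\partial=\partial/\partial w_\alpha$, we conclude from (4.2) that $\partial\Pi\equiv0$.

*Step 4.* Put $\omega=\omega_0\star$, so that $B_\omega\ne0$. If $\alpha=\omega$, then $\partial\Pi=j_\omega B_\omega\ne0$, a contradiction. Otherwise let $\omega'$ be the child of $\omega$ with $\omega'\preceq\alpha$, and let $\omega''$ be the other child. Then

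$$\Pi=(1+c'v_{\omega'}+c''v_{\omega''})\,\tilde\Pi,$$

where $c',c''\ne0$ are constants and $\tilde\Pi>0$ collects the remaining factors. We have $\partial v_{\omega''}=0$.

The variable of a leaf $f\succeq\omega''$ changes $v_{\omega''}$, but neither $v_{\omega'}$ nor $\tilde\Pi$. Differentiating $\partial\Pi\equiv0$ with respect to it gives $\partial\tilde\Pi=0$. Hence $0=\partial\Pi=c'\,\tilde\Pi\,\partial v_{\omega'}$. This is impossible, because $\partial v_{\omega'}$ is a product of nonzero factors. ∎

**Lemma 4.3.** *Let $(\bar u_0,\bar T)$ be a regular pair with leaf slopes $\bar\xi$, and let long-lived data be dense in the ball of radius $\varepsilon$ about $\bar u_0$. Freeze the coefficients of (4.1) at this pair, and give every leaf its own variable. Then all denominators in (4.1) are positive on the cube $|\xi-\bar\xi|_\infty<c_0\varepsilon/2$.*

*Proof.* Fix $\xi$ in the cube. The approximating pairs of Lemma 4.2 have distinct leaf rays, and their leaf slopes tend to $\bar\xi$. Apply Lemma 4.1 to them with radius $\varepsilon/2$. A diagonal sequence gives pairs that converge uniformly to $(\bar u_0,\bar T)$ and whose leaf slopes converge to $\xi$. Their denominators are positive by (3.1).

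We argue by induction from the leaves. Suppose that the denominators strictly below $\omega$ are positive on the cube. Passing to the limit gives $1+B_\omega w_\omega(\xi)\ge0$ there. The cube is open and the gradient of $w_\omega$ vanishes nowhere, so the inequality is strict. ∎

### 4.3 Intervals of Slopes

The map (3.1) amplifies slopes of one sign and damps those of the other. We need a measure of size that it preserves. For an interval $I=[-m,M]$ with $m,M>0$, define

$$G(I)=\frac{mM}{m+M},\qquad \Delta(I)=\frac{m-M}{m+M}.$$

Thus $2G(I)$ is the harmonic mean of $m$ and $M$, and $\Delta(I)$ measures the asymmetry of $I$.

**Lemma 4.4.** *Let $I$ and $I'$ be such intervals.*

1. *For $\lambda\ne0$, we have $G(\lambda I)=|\lambda|G(I)$ and $\Delta(\lambda I)=\operatorname{sgn}(\lambda)\Delta(I)$.*
2. *If $1+Bw>0$ on $I$, then $|B|G(I)<1$. The image $V$ of $I$ under $w\mapsto w/(1+Bw)$ satisfies*
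$$G(V)=G(I),\qquad\Delta(V)=\Delta(I)+2BG(I).$$
3. *The number $\Delta(I+I')$ lies between $\Delta(I)$ and $\Delta(I')$, and*
$$G(I+I')\ge G(I)+G(I')+\tfrac12\min\{G(I),G(I')\}\,\big(\Delta(I)-\Delta(I')\big)^2.$$

*Proof.* The first assertion is immediate. In (2), the numbers $1/M$ and $1/m$ are replaced by the positive numbers $1/M+B$ and $1/m-B$. The claims follow from $1/G=1/M+1/m$ and $\Delta/G=1/M-1/m$.

For (3), let $L$ and $L'$ be the lengths of the intervals. Both $L$ and $L\Delta$ are additive, and $4G=L(1-\Delta^2)$. Hence $\Delta(I+I')$ is a weighted mean, and

$$G(I+I')-G(I)-G(I')=\frac{LL'}{4(L+L')}\big(\Delta(I)-\Delta(I')\big)^2.$$

Now use $L\ge4G(I)$ and $L'\ge4G(I')$. ∎

### 4.4 Upper Bounds for the Lifespan

We begin with $\rho>1$. Here the centre of the ball is arbitrary, and the constant does not depend on its gradient.

**Theorem 4.5.** *Assume (A1)–(A3) and $\rho>1$, and let $\mathcal Y$ be $\mathcal X$ or $\mathcal X_c$. Every ball of radius $\varepsilon\in(0,1]$ in $\mathcal Y$ contains a nonempty open set on which*

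$$T^*\le\gamma^{-1}\log(1/\varepsilon)+C.$$

*Proof.* It suffices to show that $T_1\le\gamma^{-1}\log(1/\varepsilon)+C$ whenever long-lived data are dense in the ball. Fix a long-lived $\bar u_0$ within $\varepsilon/2$ of the centre.

*Step 1.* Let $(\bar u_0,T)$ be regular with $T>\bar\tau$. Denote its slopes by $\bar w_\omega$ and $\bar v_\omega$, and put $D_\omega=1+B_\omega\bar w_\omega>0$. By Lemma 4.3, all denominators are positive on the closed cube $|\xi-\bar\xi|_\infty\le c_0\varepsilon/8$. Let $I_\omega$ be the range of $d=w_\omega(\xi)-\bar w_\omega$ on this cube. We have

$$v_\omega(\xi)-\bar v_\omega=\frac{A_\omega}{D_\omega^2}\cdot\frac d{1+(B_\omega/D_\omega)d}.$$

The two children of a node depend on disjoint sets of variables, so their ranges add. For a node $\omega$ ending in $\sigma$, Lemma 4.4 gives

$$G(I_\omega)\ge\sum_s|S^\omega_{\sigma s}A_{\omega s}|\,D_{\omega s}^{-2}\,G(I_{\omega s}).\tag{4.3}$$

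For leaves we have $G(I_f)\ge c\varepsilon$. For the one-letter word $\star$, Lemma 4.4(2) gives $G(I_\star)\le CD_\star$.

*Step 2.* For a word $f=s_1\cdots s_n$ with $s_1=\star$, put

$$\tau(f)=\sum_{i=1}^n\tau_{s_i},\qquad k(f)=\prod_{i=2}^n|K_{s_{i-1}s_i}|.$$

Successive node times differ by at least $\underline\tau$. By (3.2), the errors in Lemma 3.1 and the differences $S^\omega-S$ have a uniformly bounded sum along every branch. Iterating (4.3) therefore yields

$$\varepsilon\sum_fk(f)\prod_{\star\prec\omega\preceq f}D_\omega^{-2}\le CD_\star,$$

where $f$ runs over the leaves beginning with $\star$. By Lemma 3.1, the foot $y_f$ satisfies $|y_f'(T)|\asymp\prod_{\star\preceq\omega\preceq f}D_\omega^{-1}$. Hence, for all but finitely many $T\in(\bar\tau,T_1)$,

$$\varepsilon\sum_fk(f)\,D_\star(T)\,y_f'(T)^2\le C.\tag{4.4}$$

*Step 3.* Start at time $0$ from $y\in(0,\ell_{s_n})$ and follow the $p^{s_n}$-characteristic to the interface. Then make round trips on the sides $s_{n-1},\dots,s_1$. By Step 2, the final arrival time differs from $\tau(f)$ by at most a constant $C_1$.

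So if $\tau(f)+C_1<T_1$, there is an interval $E_f\subset[\tau(f)-C_1,\tau(f)+C_1]$ of times $T$ on which $f$ is a leaf and $y_f$ runs through all of $(0,\ell_{s_n})$.

Put $T_2=T_1-C_1-\bar\tau$. We may assume $T_2>C_1+\bar\tau$. Let $\mathcal F$ be the set of words beginning with $\star$ for which $\tau(f)>T_2$, while every proper prefix has $\tau\le T_2$. For $f\in\mathcal F$ we have $E_f\subset[T_2-C_1,T_1)$ and

$$\int_{E_f}D_\star^{-1}\,dT\le C\int_{E_f}\phi_\star'\,dT\le C.$$

Since $\int_{E_f}|y_f'|\,dT=\ell_{s_n}$, the Cauchy–Schwarz inequality gives $\int_{E_f}D_\star\,(y_f')^2\,dT\ge c$. Integrating (4.4) over $[T_2-C_1,T_1)$, we obtain

$$\varepsilon\sum_{f\in\mathcal F}k(f)\le C.$$

On the other hand, iteration of (2.7) gives

$$\pi_\star=\sum_{f\in\mathcal F}k(f)\,e^{-\gamma(\tau(f)-\tau_\star)}\,\pi_{s_n}.$$

Thus $\sum_{f\in\mathcal F}k(f)\ge ce^{\gamma T_2}$. It follows that $\varepsilon e^{\gamma T_2}\le C$, as required. ∎

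For $\rho=1$, this argument gives no growth. The growth now comes from the last term in Lemma 4.4(3).

**Theorem 4.6.** *Assume (A1)–(A3) and $\rho=1$, and let $\mathcal Y$ be $\mathcal X$ or $\mathcal X_c$. The ball of radius $\varepsilon\in(0,1]$ about $0$ in $\mathcal Y$ contains a nonempty open set on which $T^*\le C\varepsilon^{-2}$.*

*Proof.* Suppose that long-lived data are dense in the ball. We show that $T_1\le C\varepsilon^{-2}$, and may assume that $T_1$ is large. Choose a regular pair $(0,T)$ with $T>T_1-1$.

For this pair, $S^\omega=S$. Complete rays on side $\sigma$ have $(A,B)=(\kappa_\sigma,\beta_\sigma)$, and leaves have $A\in\{1,\kappa_\sigma\}$. Define $I_\omega$ as in the preceding proof. The range of $v_{\omega s}$ then depends only on $s$ and the node time $t_\omega$.

Write $\pi_\omega=\pi_\sigma$ if $\omega$ ends in $\sigma$. For $0<t\le T-\bar\tau$, put

$$h(t)=\min\{G(I_\omega)/\pi_\omega\mid\omega\text{ is a nonempty node with }t_\omega\ge t\}.$$

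Induction from the leaves, using (4.3) and $|K|\pi=\pi$, gives $h\ge c\varepsilon$. Lemma 4.4(2), applied to $I_\star$, gives $h\le C$. We claim that

$$h(t+2\bar\tau)\ge h(t)+c\,h(t)^3,\qquad 0<t\le T-3\bar\tau.\tag{4.5}$$

Write $h=h(t)$, and let $\alpha$ be a nonempty node with $t_\alpha\ge t+2\bar\tau$. All extensions of $\alpha$ by at most four letters are nodes with times at least $t$. For an extension $\omega$ by at most three letters, let $V_{\omega s}$ be the image of $I_{\omega s}$ under $w\mapsto w/(1+\beta_sw)$. If $\omega$ ends in $\sigma$, then

$$I_\omega=K_{\sigma-}V_{\omega-}+K_{\sigma+}V_{\omega+}.$$

Put $N(\omega)=\max_s|\Delta(V_{\omega s})|$. This number depends only on $t_\omega$, and Lemma 4.4 gives $|\Delta(I_\omega)|\le N(\omega)$. For $\omega=\alpha{-}{+}$, we obtain

$$N(\omega)+N(\omega\star)\ge|\Delta(V_{\omega\star})-\Delta(I_{\omega\star})|=2|\beta_\star|\,G(I_{\omega\star})\ge ch.$$

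Hence $N\ge ch$ at one of the two times $t_\omega$ and $t_{\omega\star}$. The first is shared by the nodes $\alpha{-}{+}$ and $\alpha{+}{-}$. The second is shared by $\alpha{\star}{-}{+}$ and $\alpha{\star}{+}{-}$.

In either case, two nodes combine the same intervals $V_-$ and $V_+$ by means of the two different rows of $K$. By Lemma 2.1(3), the entries have equal signs in one row and opposite signs in the other. At these two nodes, the last terms in Lemma 4.4(3) therefore add up to at least

$$ch\Big[\big(\Delta(V_-)-\Delta(V_+)\big)^2+\big(\Delta(V_-)+\Delta(V_+)\big)^2\Big]\ge ch^3.$$

So one of them, say $\omega'$, satisfies $G(I_{\omega'})\ge\pi_{\omega'}h+ch^3$. All entries of $|K|$ are positive. At most three applications of (4.3) now give $G(I_\alpha)\ge\pi_\alpha h+ch^3$, which proves (4.5).

Since $h$ is bounded, (4.5) shows that $h^{-2}$ decreases by at least a fixed positive amount in each step of length $2\bar\tau$. As $h^{-2}\le C\varepsilon^{-2}$, we conclude that $T\le C\varepsilon^{-2}$. ∎

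Combining both theorems with Lemma 2.1(2) and Proposition 3.4 gives the final statement.

**Corollary 4.7.** *Assume (A1)–(A3). For sufficiently small $\varepsilon>0$,*

$$\begin{aligned}T(\varepsilon)&=\infty&&\text{if }\rho<1,\\ T(\varepsilon)&\asymp\varepsilon^{-2}&&\text{if }\rho=1,\\ T(\varepsilon)&=\gamma^{-1}\log(1/\varepsilon)+O(1)&&\text{if }\rho>1.\end{aligned}$$

*The same holds if the data are restricted to $\mathcal X_c$. If $\rho>1$, the data with gradient blow-up contain an open and dense subset of $\mathcal X$.*

*Global classical solutions exist for all sufficiently $C^1$-small compatible data if and only if $\rho<1$. This inequality holds for every choice of $R_\pm>0$ if and only if $R\ge|Z_+-Z_-|$.* ∎

We close with a nonlinear relative of [8, Example 5.16].

**Example 4.8 (Coupled Transmission Lines).** Let $[a,b]=[-1,1]$ and

$$\mathcal H^-(x)=\tfrac12x_1^2+\tfrac13x_1^3+\tfrac12x_2^2,\qquad\mathcal H^+(x)=2x_1^2+\tfrac18x_2^2.$$

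The left line has a nonlinear capacitance, and the right line is linear. We have $Z_-=1$, $Z_+=4$, $\tau_\pm=2$ and $\beta_-=-(1+\kappa_-)\ne0$. For $R=1$, $R_-=19$ and $R_+=76$,

$$K=\frac3{10}\begin{bmatrix}2&1\\4&-1\end{bmatrix},\qquad\rho=\frac{3(3+\sqrt{17})}{20}\approx1.068,\qquad\gamma=\tfrac12\log\rho.$$

The linearization is the difference equation $q(0,t)=Kq(0,t-2)$, and $K$ has the eigenvalues $0.9$ and $-0.6$. It is therefore exponentially stable in $C^1$ as well as in energy. Nevertheless, the nonlinear system has gradient blow-up on an open and dense subset of $\mathcal X$. If the interface resistance is raised to $R\ge3$, all sufficiently $C^1$-small compatible data have global solutions, for any $R_\pm>0$. ◇

## 5 Conclusions and Future Work

We have found the exact range in which the well-posedness result of [8] extends to $C^1$-small solutions, for a fixed interface under (A1)–(A3). In the linear theory, every passive interface is admissible. In the nonlinear theory, global existence for all resistive terminations requires $r|Z_+-Z_-|\le1$. Energy decay cannot detect this restriction, since it persists up to the blow-up time.

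Several questions remain. We have not shown that blow-up is generic when $\rho=1$. We have not treated boundary conditions that couple the two ends, or densities that depend on position. Lemma 4.2 gives no lower bound for the distance between separated rays, and such a bound would be a first step towards the corresponding question in $C^{1,\alpha}$. Finally, a constant path is a special case of a moving interface. Any global existence theorem for the nonlinear moving-interface model of [5, 8] that admits constant paths must therefore respect the threshold found here.
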